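# The error rate of Neighbor-Joining on birth–death cell lineages, and an asymptotically optimal dissimilarity for dropout-free CRISPR-Cas9 data

Claude

*Autonomous unpublished manuscript*

**Existing guarantees for Neighbor-Joining (NJ) on lineage tracing data concern recovery of the whole tree, whereas experiments are judged by the fraction of splits recovered. We determine that fraction to leading order for constant-rate birth–death trees with $n$ cells and order $\log n$ independent Markov characters, read without dropout or error. We let $n$ grow first, and then the number $\mu$ of edits per lineage per unit of growth time. For a broad class of dissimilarities and smooth corrections, the Robinson–Foulds error of NJ is $(\kappa\sigma+o(1))/\sqrt{\mu}$. Here $\kappa$ depends only on the tree process, and $\sigma$ is an explicit function of the character model and the distance. When $\sigma=0$, the error has order $1/\mu$, and no algorithm has a smaller leading constant. For CRISPR-Cas9 recorders with at least two edit outcomes, a small change to the weighted Hamming distance gives $\sigma=0$ without prior knowledge of the parameters. With heritable silencing, a distance in our class with $\sigma=0$ exists exactly when the silencing probability is below one half.**

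CRISPR-Cas9 recorders write heritable edits into target sites as cells divide, and the lineage is inferred from the edits found in the final population. A common approach is to compute a dissimilarity between each pair of cells and pass it to Neighbor-Joining (NJ) (Saitou and Nei 1987). The user must then decide which dissimilarity to compute and how many sites are needed for a given accuracy.

An et al. (2026) proved that NJ on corrected distances recovers the entire tree from $O(\log n/\ell_{\min}^2)$ characters, where $\ell_{\min}$ is the shortest edge length. Wang et al. (2023) gave exact recovery guarantees for other algorithms. On a birth–death tree of unit height, $\ell_{\min}$ is at most of order $1/n$, so the NJ bound asks for more than $n^2$ characters. The edge radius theorem of Mihaescu et al. (2009), which extends Atteson (1999), allows short edges to be missed. With uniform concentration of the distances, it yields most splits once $k\gg\log^3 n$. Neither result identifies the error of NJ or the best dissimilarity. An et al. found that this choice can matter more than distance correction, and proposed the design of better dissimilarities as a direction for research.

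We answer both questions asymptotically, for data without stochastic dropout and with $k$ of order $\log n$. Our first result is a formula for the leading term of the Robinson–Foulds error of NJ. The distance enters it through one number, which we call the noise coefficient. Our second result is that when this coefficient vanishes, NJ has the same leading-order error as the best possible algorithm. We then give a CRISPR-Cas9 dissimilarity for which it vanishes. To our knowledge, neither the error formula nor this optimality was known for NJ.

Several ideas have precedents. Gronau et al. (2009) chose distance functions to reduce sampling noise, and state-dependent weights are already used in lineage tracing (Jones et al. 2020; Gong et al. 2022). Our dissimilarity makes NJ behave locally like the deepest-common-ancestor algorithms of Gronau and Moran (2007). Roch (2010) analyzed the variance reduction obtained by averaging distances. The two error rates reflect the known contrast between resolving a short edge with homoplasy and without it (Steel and Székely 2002; Mossel and Steel 2004). The new technical step is a local description of NJ near a typical edge that remains valid whatever mistakes NJ has made elsewhere.

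We first state the results for general Markov characters and then apply them to CRISPR-Cas9 recorders. The proofs are in Supplemental Texts S1–S5.

## Methods

### Problem setup

**Definition 1 (Character model):**

Each of $k$ independent characters follows a continuous-time Markov chain down an ultrametric tree of height 1. The chain has a countable state space, a fixed initial state, and jump rates $R_{xy}$ with $\sup_x\sum_{y\ne x}R_{xy}<\infty$. We observe the state $X_a^i$ of every character $i$ at every leaf $a$.

Let $p$ be the law of the chain at time 1, and assume that $\Lambda=\sum_{x\ne y}p_xR_{xy}>0$. A *typical jump* has type $(x,y)$ with probability $p_xR_{xy}/\Lambda$. A jump is *possible* if this probability is positive. Angle brackets $\langle\cdot\rangle$ denote expectation over a typical jump.

In the *CRISPR-Cas9 model*, a character starts in state 0 and is edited at rate $\lambda>0$ into a permanent state $s\geq1$, chosen with probability $q_s>0$. Thus $p_0=e^{-\lambda}$ and $\Lambda=\lambda e^{-\lambda}$. We write $q=\sum_s q_s^2$ and assume $q<1$.

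**Definition 2 (Birth–death lineage):**

Starting from one cell, cells divide at rate $\beta$ and die at rate $\beta-r$ for one unit of time, where $0<r\le\beta$. Each survivor is sampled with probability $\gamma$. We condition on $n$ sampled cells and label them uniformly at random. As $n\to\infty$, we keep $\theta=\gamma\beta/r$ fixed and assume $r/\log n\to1$, as holds when $n$ is a typical sample size. A fully sampled Yule tree has $\theta=1$.

We measure ages backward from the leaves in units of $1/r$, so the tree has height $r$. Let $H$ have the following tail and hazard rate:

$$\mathbb P(H>t)=\frac1{1+\theta(e^t-1)},\qquad h(t)=1-(1-\theta)\,\mathbb P(H>t).$$

We use the coalescent point process representation (Lambert and Stadler 2013). The leaves can be ordered so that the common ancestor of positions $i<j$ has age $\max(H_i,\dots,H_{j-1})$, where $H_1,\dots,H_{n-1}$ are independent copies of $H$ conditioned on $H<r$.

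Let $\mathcal C(t)$ be the tree built in this way from unconditioned copies of $H$, stopping before the first one that exceeds $t$. It has a stem extending up to age $t$.

**Definition 3 (Limiting error):**

The error of an estimated tree is the fraction of the $n-3$ nontrivial true splits that it lacks. For a binary estimate, this is the normalized Robinson–Foulds distance. Given $\mu>0$, set

$$k=\lceil\mu r/\Lambda\rceil .$$

Near the leaves, a lineage then acquires about $\mu$ jumps per unit of age. Let $\underline{\mathrm{err}}(\mu)$ and $\overline{\mathrm{err}}(\mu)$ be the lower and upper limits of the expected error as $n\to\infty$. A statement about $\mathrm{err}(\mu)$ applies to both.

**Definition 4 (Admissible distance):**

Let $D$ be a bounded, symmetric, nonnegative function on pairs of states that vanishes on the diagonal. Let $f(t)$, for $t\in[0,2]$, be its expectation for two leaves at distance $t$ in the original time units. A pair $(D,\phi)$ is *admissible* if:

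- $D(x,y)>0$ for every possible jump;
- the difference quotients of $f$ are bounded below by a positive constant;
- $\phi$ is continuously differentiable on $[0,\infty)$ and $\phi'>0$.

The input to NJ is

$$d(a,b)=\phi_n\Big(\frac1k\sum_{i=1}^kD_n(X_a^i,X_b^i)\Big).$$

Here $D_n$ and $\phi_n$ may be estimated from the same data. We require that, in probability, $D_n\to D$ uniformly and $\phi_n\to\phi$ in $C^1$ on bounded intervals. Each $D_n$ is symmetric, nonnegative and zero on the diagonal.

Raw distances have $\phi(t)=t$, and moment-matched correction has $\phi=f^{-1}$. The smoothness requirement excludes the clipping step of An et al.

When $m>3$ nodes remain, NJ joins a pair minimizing

$$Q(I,J)=d(I,J)-\frac1{m-2}\Big(\sum_{K\ne I}d(I,K)+\sum_{K\ne J}d(J,K)\Big).$$

Ties may be broken arbitrarily. We give the new node distance $\frac12[d(I,K)+d(J,K)]$ to each remaining node $K$. This produces the same topology as the usual update (Mihaescu et al. 2009, Corollary 5 of arXiv:cs/0602041).

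### Overview of theoretical results

A mutation private to one cell increases its distance to its relatives. It also changes the cell's average distance to the population, which NJ subtracts. Any difference between these two effects adds noise to the choice of neighbors.

Theorem 1 shows that this noise determines the error of NJ at order $\mu^{-1/2}$. Theorem 2 gives a lower bound of order $\mu^{-1}$ for every algorithm, caused by edges that carry no mutation. Theorem 3 shows that NJ attains this bound when the two effects cancel.

### Theoretical results

**Definition 5 (Residual and noise coefficient):**

For an admissible pair, put

$$g(x)=\sum_yp_yD(x,y),\qquad \rho=\frac{\phi'(f(2))}{\phi'(0)}.$$

The *residual* of a jump and the *noise coefficient* are

$$\zeta(x,y)=D(x,y)-\rho\,[g(y)-g(x)],\qquad \sigma=\frac{\langle\zeta^2\rangle^{1/2}}{\langle D\rangle}.$$

**Definition 6 (Tree constant):**

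For a copy of $\mathcal C(t)$, let $V=\sum_e4^{-j(e)}\ell_e$, where $\ell_e$ is the length of edge $e$ and $j(e)$ counts the branch points above it. Note that $0<V\le t$. Given $H$, let $V_1,V_2$ come from independent copies of $\mathcal C(H)$. Define

$$\kappa_\theta=\frac3{\sqrt{8\pi}}\;\mathbb E\big[h(H)\sqrt{V_1+V_2}\,\big]\in(0,\infty).$$

All three theorems use the setting of Definitions 1–3.

**Theorem 1 (Error rate of Neighbor-Joining):**

*For every admissible pair, NJ satisfies*

$$\lim_{\mu\to\infty}\sqrt\mu\;\mathrm{err}(\mu)=\kappa_\theta\,\sigma .$$

**Theorem 2 (Lower bound for all algorithms):**

*Every reconstruction algorithm, even one that knows all model parameters, satisfies*

$$\liminf_{\mu\to\infty}\mu\;\underline{\mathrm{err}}(\mu)\ \ge\ \frac{2(1+\theta)}3 .$$

**Theorem 3 (Optimality when the noise coefficient vanishes):**

*Suppose that $(D,\phi)$ is admissible and $\sigma=0$.*

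*(i) There is a constant $\mu_0$, depending on the model and the pair, such that for each fixed $\mu\ge\mu_0$, the expected number of edges that carry a jump and are missed by NJ is $o(n)$.*

*(ii) NJ attains the bound of Theorem 2:*

$$\lim_{\mu\to\infty}\mu\;\mathrm{err}(\mu)=\frac{2(1+\theta)}3 .$$

**Remark 1:**

The condition $\sigma=0$ requires irreversibility. If the possible jumps contain a directed cycle, the sum of $\zeta$ around it equals the sum of $D$, which is positive. Every admissible distance then has $\sigma>0$.

## Results

### CRISPR-Cas9 recorders

Represent edited state $s$ by the unit vector $\psi(s)=\mathbf 1_s$. Represent the unedited state by the distribution of its future edit, $\psi(0)=(q_1,q_2,\dots)$. This makes $\psi$ a harmonic function of the chain, so we call $D^*(x,y)=\|\psi(x)-\psi(y)\|_2^2$ the *harmonic dissimilarity*. Explicitly,

$$D^*(0,s)=1+q-2q_s,\qquad D^*(s,s')=2\quad\text{for distinct edited states }s,s'.$$

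The weighted Hamming distance differs only in using 1 for the first value.

**Algorithm 1. Harmonic Neighbor-Joining**

1. Let $\hat q_s$ be the frequency of outcome $s$ among all edited entries, and put $\hat q=\sum_s\hat q_s^2$.
2. For each pair of cells, average $D^*$ over characters, using these estimates.
3. Run NJ on the resulting matrix, without correction.

**Corollary 1 (An optimal CRISPR-Cas9 dissimilarity):**

*In the fully observed CRISPR-Cas9 model with $q<1$, Algorithm 1 satisfies both conclusions of Theorem 3.*

In the iterated limit of Definition 3, the number of characters needed for a small error $\varepsilon$ is therefore

$$k\sim\frac{2(1+\theta)}{3\varepsilon}\,\frac{e^\lambda}{\lambda}\log n,$$

both for Algorithm 1 and for the best algorithm. The leading term does not depend on the outcome distribution, and it is smallest at $\lambda=1$. NJ on a distance with $\sigma>0$ needs

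$$k\sim\frac{\kappa_\theta^2\sigma^2}{\varepsilon^2}\,\frac{e^\lambda}{\lambda}\log n .$$

**Table 1. Residuals of CRISPR-Cas9 distances**

| Distance | Residual $\zeta(0,s)$ | $1/\rho$ | Example $\sigma$ |
|---|---|---|---|
| Hamming | $(1-p_0)(1+q_s)$ | $1$ | 0.525 |
| Corrected Hamming | $1-\rho[p_0-(1-p_0)q_s]$ | $p_0+\frac{1-q}2(p_0^{-1}-p_0)$ | 0.608 |
| Weighted Hamming | $2(1-p_0)q_s$ | $1$ | 0.050 |
| Corrected weighted Hamming | $1-\rho[1-2(1-p_0)q_s]$ | $p_0+(1-q)(p_0^{-1}-p_0)$ | 0.506 |
| Harmonic | $0$ | $1$ | 0 |

Corrections are unclipped. The last column evaluates the formulas for $p_0=1/2$ and 20 equally likely outcomes.

### Heritable missing data

Now suppose that every site, edited or not, is permanently silenced at rate $\nu>0$. Assume that silencing is the only cause of missing entries. It can then be treated as an observed state $\dagger$, with $p_\dagger=1-e^{-\nu}$.

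**Corollary 2 (A threshold for silencing):**

*In the CRISPR-Cas9 model with heritable silencing and $q<1$, an admissible pair with $\sigma=0$ exists if and only if $p_\dagger<1/2$.*

Below this threshold, the explicit pair in Supplemental Text S5 makes NJ optimal in the sense of Theorem 3. At or above it, NJ has error of order $\mu^{-1/2}$ for every admissible pair.

## Discussion

The choice of dissimilarity can change the rate at which NJ improves with more characters. In the setting studied here, the harmonic dissimilarity leaves no leading-order gain in Robinson–Foulds error for likelihood or Bayesian methods.

Table 1 also offers an explanation for the good performance of the weighted Hamming distance: its noise coefficient is small when outcomes are diverse. In that case its $\mu^{-1/2}$ term dominates only for very large $\mu$.

Unclipped correction increases the noise coefficient in the example of Table 1, whereas An et al. observed a benefit from correction. Their simulations use 400 cells and clipped distances, and allow for missing data and read errors, so they lie outside our limit. We have not run simulations, and we give no rate of convergence in $n$.

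Robinson–Foulds error is dominated by small clades, so our results do not address the earliest divisions or the position of the root. Stochastic dropout is the main open case. At a fixed dropout rate, even sister cells have order $k$ differing entries, and the local description below no longer applies.

## Supplemental Text S1: The tree near a typical edge

Throughout the proofs, $C$ and $\alpha$ are positive constants that may change from line to line. They depend only on the chain, $\theta$, $D$ and $\phi$. The symbols $o_P$ and $O_P$ refer to $n\to\infty$ with $\mu$ fixed. We rescale so that $\phi'(0)=1$, and write $D_k(a,b)=k^{-1}\sum_iD(X_a^i,X_b^i)$.

Choose a branch point $v$ uniformly. Let $t$ be its age, $\ell$ the length of the edge above it, and $A$ its clade. Up to $O(1/n)$, the expected error is the probability that the split of $A$ is missed.

Let $A_1,A_2$ be the child clades of $A$, let $A_3$ be its sister, and put $A^+=A\cup A_3$. For a leaf $c$, let $t_c$ be the age of the common ancestor of $c$ and $v$. Put $B_\tau=\{c:t_c\le\tau\}$, regarded as a tree with a stem up to age $\tau$.

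Define a limit tree $T_\infty$ from a two-sided independent sequence of copies of $H$, with $v$ corresponding to $H_0$. Place jumps on it by a Poisson process of rate $\mu$, with independent typical types. We use four facts.

**(F1) Structure of the limit.** The record values of an independent sequence with hazard rate $h$ form a Poisson process of intensity $h$. Applying this on both sides of $v$ shows that, given $t$, the ages of its ancestors form a Poisson process of intensity $2h$ on $(t,\infty)$. In particular, $\ell$ has conditional density

$$2h(t+\ell)\exp\Big(-2\int_t^{t+\ell}h\Big)\le C. \tag{1}$$

Given these ages, $A_1$ and $A_2$ are copies of $\mathcal C(t)$, and the side tree at an ancestor of age $s$ is a copy of $\mathcal C(s)$. All these trees are independent. The number of leaves of $\mathcal C(s)$ is geometric with mean at most $Ce^s$.

**(F2) Short edges.** Fix $t$. Let $T^0$ consist of three independent copies of $\mathcal C(t)$ meeting at age $t$, with ancestors above them as in (F1). With probability tending to one as $\ell\to0$, the tree $T_\infty$ given $(t,\ell)$ can be obtained from $T^0$ by raising the attachment of $A_3$ to age $t+\ell$. This follows from (F1), because an additional branch point with age in $(t,t+\ell)$ has vanishing probability in $A_3$ or on the ancestral line.

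**(F3) Local convergence.** For fixed $\tau$, the marked tree $B_\tau$ and its typed jumps converge in total variation to their counterparts in $T_\infty$. With probability tending to one, these jumps affect distinct characters.

Indeed, only a tight number of the $H_j$ are involved, and conditioning them on $H<r$ has vanishing effect. The state frequencies among the $k$ characters at age $\tau$ converge to $p$. A character in state $x$ jumps to $y$ at rate $R_{xy}/r$. Given $B_\tau$, the probability that some character jumps twice within it is $O(k/r^2)=o(1)$.

**(F4) Growth.** In the finite tree, for large $n$,

$$\mathbb E|B_s|\le Ce^s\quad(s\le r/2),\qquad \mathbb E|B_s|\le Ce^{3s}\quad(s\geq0).$$

For the first bound, $|B_s|$ is dominated by a sum of two geometric variables with success probability at least $\alpha e^{-s}$. For $s>r/2$, use $n\le e^{3s}$.

Also, two uniformly chosen leaves have a common ancestor of age $r-o_P(r)$. Their positions differ by at least $n/\log n$ with probability tending to one. For fixed $\eta\in(0,1)$, the probability that so many $H_j$ all lie below $(1-\eta)r$ is at most $\exp(-\alpha e^{-(1-\eta)r}n/\log n)\to0$.

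**The local criterion.** For distinct $a,b\in B_\tau$, define

$$W(a,b)=\sum_{\text{jumps between }a\text{ and }b}\zeta\;-\;2\sum_{\text{jumps in }B_\tau\text{ above both}}(D-\zeta).$$

Differences between values of $W$ do not depend on $\tau$. Suppose that $a,a'$ are distinct leaves of a clade and $c$ lies outside it. Let $v'$ be the common ancestor of $a,a'$, and $v''$ that of $a,c$. Summing over the jumps on the indicated paths gives

$$G(a,a',c):=W(a,c)-W(a,a')=\sum_{[v'',v']}(2D-\zeta)+\sum_{[v'',c]}\zeta-\sum_{[v',a']}\zeta. \tag{2}$$

Call a clade of $T_\infty$ *separated* if all these quantities are positive. A single leaf is always separated.

The *balanced weights* of a clade are obtained by splitting unit mass equally at each branch point. Let $W(A_i,A_j)$ be the average of $W$ under these weights, and put

$$\Delta=\min\{W(A_1,A_3),W(A_2,A_3)\}-W(A_1,A_2).$$

Let $\mathcal E$ be the event that $A^+$ and all its subclades, except possibly $A$, are separated.

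## Supplemental Text S2: Neighbor-Joining near a typical edge

At the stage with $m$ nodes, the nodes partition the leaves. Each node carries probability weights $w_a$ on its leaves, and distances between nodes are weighted averages of leaf distances. Define

$$\bar d_m(a)=\frac1m\sum_bw_b\,d(a,b),\qquad W_m(a,b)=k\,[d(a,b)-\bar d_m(a)-\bar d_m(b)].$$

With probability tending to one, $|d|\le C$. Hence

$$kQ(I,J)=\sum_{a\in I,\,b\in J}w_aw_bW_m(a,b)+O(k/m). \tag{3}$$

Fix $\epsilon>0$ and call a stage *early* if $m\ge\epsilon n$. At every early stage, whatever joins have been made,

$$0\le \frac{w_b}m\le\frac1{\epsilon n},\qquad\sum_b\frac{w_b}m=1. \tag{4}$$

This deterministic bound lets us handle the dependence of the weights on the data.

**Lemma 1 (Nearby cells):**

*Fix $\epsilon$ and $\tau$. Uniformly over early stages and pairs $a\ne b$ and $a'\ne b'$ in $B_\tau$,*

$$W_m(a,b)-W_m(a',b')=W(a,b)-W(a',b')+o_P(1).$$

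*Proof.* Let $p_m^i=m^{-1}\sum_bw_b\mathbf 1_{X_b^i}$ be the current state distribution of character $i$. We first show that it stays close to $p$ for most characters. Put

$$S(a,b)=\frac1k\sum_i(\mathbf 1_{X_a^i}-p)\cdot(\mathbf 1_{X_b^i}-p).$$

Take two uniformly chosen leaves. By (F4) and the fixed initial state, their joint state law given the tree converges in probability to $p\otimes p$ in total variation. Independence of the characters then gives

$$S(a,b)\to0,\qquad D_k(a,b)\to f(2)\qquad\text{in probability}. \tag{5}$$

Since $S$ is bounded, (4) yields, simultaneously for all early stages,

$$\frac1k\sum_i\|p_m^i-p\|_2^2=\sum_{a,b}\frac{w_aw_b}{m^2}S(a,b)\le\frac1{\epsilon^2n^2}\sum_{a,b}|S(a,b)|=o_P(1).$$

One join changes $p_m^i$ by $O(1/m)$ in $\ell^1$. Applying the last display on a fixed, arbitrarily fine grid of values of $m/n$ therefore shows that $k^{-1}\sum_i\max_m\|p_m^i-p\|_2^2=o_P(1)$.

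For probability vectors, convergence to $p$ in $\ell^2$ implies convergence in $\ell^1$, by Scheffé's lemma. Thus the quantities $\delta_i=\max_{m\ge\epsilon n}\|p_m^i-p\|_1$ satisfy

$$\sum_i\delta_i^2=o_P(k). \tag{6}$$

Next we show that the characters which jump in $B_\tau$ have small $\delta_i$. Cut the tree at age $\tau$ into blocks, and keep those with at most $L$ leaves. Let $N_i$ count the kept blocks in which character $i$ jumps. The rates are bounded, so $N_i$ is dominated by a binomial variable with parameters $n$ and $CL\tau/r$. Hence $\sum_iN_i^2=O_P(n^2/k)$.

Each kept block has fewer than $L$ branch points. Averaging over $v$ and using Cauchy–Schwarz with (6) gives

$$\frac1{n-1}\sum_{v:\,|B_\tau|\le L}\ \sum_{i\text{ jumps in }B_\tau}\delta_i\ \le\ \frac L{n-1}\sum_iN_i\delta_i=o_P(1).$$

Since $|B_\tau|$ is tight, the inner sum is $o_P(1)$ for a uniform $v$.

Finally, let $o$ be the sequence at the top of the stem of $B_\tau$, and extend the definition of $d$ to it. For $a\in B_\tau$ and any leaf $b$, the mean value theorem gives

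$$k[d(a,b)-d(o,b)]=\phi_n'(\xi_{ab})\sum_{(i;\,x\to y)}\big[D_n(y,X_b^i)-D_n(x,X_b^i)\big].$$

The sum is over the $O_P(1)$ jumps between $o$ and $a$, and $\xi_{ab}$ lies between the two raw distances.

A leaf adjacent to $v$ in the planar order is asymptotically uniform, and every sequence in $B_\tau$ differs from it in $O_P(1)$ characters. By (5), $\phi_n'(\xi_{ab})=\rho+o_P(1)$ outside a set of $o_P(n)$ leaves $b$. By (4), that set has negligible weight at every early stage. Averaging over $b$ and using the bound on the $\delta_i$ gives

$$k[\bar d_m(a)-\bar d_m(o)]=\sum_{[o,a]}\rho[g(y)-g(x)]+o_P(1)=\sum_{[o,a]}(D-\zeta)+o_P(1).$$

For $a,b\in B_\tau$, (F3) also gives $k[d(a,b)-\phi_n(0)]=\sum_{[a,b]}D+o_P(1)$. Thus $W_m-W$ is, up to $o_P(1)$, the same for all pairs in the block. ∎

**Lemma 2 (Distant cells):**

*There is a constant $\mu_0$ with the following property. Fix $\mu\ge\mu_0$, $\epsilon$ and $\tau$. As $n\to\infty$ and then $\tau'\to\infty$, the probability tends to one that*

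$$W_m(a,c)-W_m(a,a')\ge1$$

*for all early stages, all $a,a'\in B_\tau$ and all $c\notin B_{\tau'}$.*

*Proof.* Assume $2\tau\le\tau'\le r/2$. The difference equals $\sum_b(w_b/m)\Gamma_b$, where

$$\Gamma_b=k[d(a,c)+d(a',b)-d(a,a')-d(c,b)].$$

By (F4) and (4), the leaves $b\in B_{r/2}$ have total weight $O_P(n^{-1/3})$. They contribute $o_P(1)$, uniformly in $m,a,a',c$.

Condition on the tree and $v$, and take $b\notin B_{r/2}$. Put $s=\min(t_b,t_c)$, so that $s\ge\tau'$ and $s\ge t_c/2$. Suppose first that $t_c\le t_b$. Define

$$Y_1=k[D_k(a,c)-D_k(a,a')],\qquad Y_2=k[D_k(a',b)-D_k(c,b)],$$

and let $Y_3$ count the characters at which $a'$ and $c$ differ.

Each $Y_j$ is a sum of $k$ independent bounded terms. A term vanishes unless $a'$ and $c$ differ at that character, which has probability at most $Cs/r$. The common ancestor of $a,a'$ has age at most $s/2$, and that of $b,c$ has age at most $t_b$. The slope assumption on $f$ therefore gives

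$$\mathbb EY_1\ge\alpha\mu s,\qquad \mathbb EY_2\ge0,\qquad \mathbb EY_3\le C\mu s,\qquad \operatorname{Var}Y_j\le C\mu s.$$

If $t_c>t_b$, interchange $(a,c)$ and $(a',b)$. This leaves $\Gamma_b$ unchanged and gives the same bounds.

Replacing $D$ by $D_n$ changes $Y_1$ and $Y_2$ by at most $2\|D_n-D\|_\infty Y_3$. With probability tending to one, this norm is below any prescribed constant and $\alpha\le\phi_n'\le C$ on the relevant interval. On that event the mean value theorem gives, after decreasing $\alpha$,

$$\Gamma_b\ge\alpha\mu s-F(a,a',c,b),\qquad F(a,a',c,b)=C\sum_{j=1}^3\big(|Y_j-\mathbb EY_j|-\alpha\mu s\big)_+ .$$

Bernstein's inequality bounds $\mathbb P(|Y_j-\mathbb EY_j|>u)$ by $2e^{-u/C}$ for $u\ge\alpha\mu s$. Integrating, and using $s\geq t_c/2$, gives $\mathbb EF\le Ce^{-\mu t_c/C}$.

Let $Z=n^{-1}\sum F(a,a',c,b)$, summed over all the indices under consideration. By (4), every difference in the lemma is at least

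$$\alpha\mu\tau'-Z/\epsilon-o_P(1).$$

Moreover,

$$\mathbb E[Z\mid\text{tree},v]\le C|B_\tau|^2\sum_{c\notin B_{\tau'}}e^{-\mu t_c/C}.$$

For $\mu\ge4C$, (F4) bounds the expectation of the last sum by a constant times $e^{-\tau'}$. Tightness of $|B_\tau|$ and Markov's inequality complete the proof. ∎

**Proposition 1 (Reduction to the limit tree):**

*For $\mu\ge\mu_0$, define events in $T_\infty$ by*

$$\mathcal F^-=\mathcal E\cap\{\Delta<0\},\qquad \mathcal F^+=\{A\text{ is not separated}\}\setminus(\mathcal E\cap\{\Delta>0\}).$$

*Then NJ satisfies*

$$\mathbb P(\mathcal F^-)\le\underline{\mathrm{err}}(\mu)\le\overline{\mathrm{err}}(\mu)\le\mathbb P(\mathcal F^+).$$

*If $\sigma=0$, the probability that the edge above $v$ carries a jump and is missed tends to zero.*

*Proof.* Couple $B_{\tau'}$ with its limit using (F3). We let $n\to\infty$, then $\tau'\to\infty$, and finally $\tau\to\infty$ and $\epsilon\to0$. We discard events whose probability vanishes in this order of limits. In particular, we may assume $A^+\subseteq B_\tau$.

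Say that a join *breaks* a clade $K$ if it joins a node properly contained in $K$ to a node disjoint from $K$.

We claim that no early join breaks a separated clade $K\subseteq B_\tau$. Consider the first join that does, between $I\subsetneq K$ and $J$. At that stage there is another node $I'\subset K$. Take any $a\in I$, $a'\in I'$ and $c\in J$. If $c\in B_{\tau'}$, Lemma 1 bounds $W_m(a,c)-W_m(a,a')$ below by the minimum of finitely many positive values of $G$, less $o_P(1)$. Otherwise Lemma 2 bounds it below by 1. Averaging and using (3) gives $Q(I,J)>Q(I,I')$, a contradiction.

After the early joins, an unbroken clade has either appeared as a node or is still a union of at least two nodes. Clades of the second kind are pairwise nested or disjoint, so there are fewer than $\epsilon n$ of them. The probability that $A$ or $A^+$ is among them is at most $3\epsilon+o(1)$, and we discard this event. Thus a separated $A$ appears as a node and is recovered.

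If $\sigma=0$, equation (2) shows that $A$ is separated whenever its edge carries a jump. This proves the last assertion.

Now suppose that $\mathcal E$ holds. Then $A^+$ is completed by early joins. Every join inside an $A_j$ is correct, because joining two clades that are not sisters breaks the parent of one of them. The first join that mixes different $A_j$ must join two complete clades, say $A_i$ and $A_j$.

At that stage the third clade $A_l$ is a union of nodes, and its balanced weights are a convex combination of their weights. The selected pair has a value of $Q$ no larger than that of $A_i$ or $A_j$ with any of those nodes. Equation (3) and Lemma 1 give

$$W(A_i,A_j)\le\min\{W(A_i,A_l),W(A_j,A_l)\}+o_P(1).$$

If $\Delta>0$, the selected pair is therefore $A_1,A_2$, and $A$ is recovered. If $\Delta<0$, it is one of the other pairs, whose split is incompatible with that of $A$. ∎

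## Supplemental Text S3: Proof of Theorem 1

We show that $\sqrt\mu\,\mathbb P(\mathcal F^\pm)\to\kappa_\theta\sigma$. Condition on $t$, substitute $\ell=u/\sqrt\mu$ in (1), and apply dominated convergence in $(t,u)$.

**Domination.** Both events imply that $A$ is not separated. Consider a clade $K$ of age $t_K$, distinct leaves $a,a'\in K$, and a leaf $c$ that meets $K$ at age $s>t_K$. Given the tree, (2) is a compound Poisson sum with bounded jumps and total intensity $2\mu s$. Its mean is at least $2\mu\langle D\rangle(s-t_K)$. Bernstein's inequality gives

$$\mathbb P\big(G(a,a',c)\le0\mid\text{tree}\big)\le\exp\big(-\alpha\mu(s-t_K)^2/s\big). \tag{7}$$

The function $z\mapsto z^2/(t+z)$ is increasing and is at least $(z-t)_+$. For $c\notin A$ and $\mu\ge1$, it follows that

$$\frac{\mu(t_c-t)^2}{t_c}\ge\frac{u^2}{t+u}\ge u-t,\qquad \frac{\mu(t_c-t)^2}{t_c}\ge\mu(t_c-2t)_+ .$$

Averaging these two bounds shows that, for large $\mu$, the right side of (7) with $K=A$ is at most $e^{-\alpha(u-t)}e^{-2(t_c-2t)_+}$.

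By (F1), given $(t,\ell)$, the variables $|A|^2$ and $\sum_{c\notin A}e^{-2(t_c-2t)_+}$ are independent, and each has mean at most $Ce^{2t}$. A union bound yields

$$\mathbb P(A\text{ is not separated}\mid t,\ \ell=u/\sqrt\mu)\le\min\{1,Ce^{Ct-\alpha u}\}.$$

The integral over $u$ is at most $C(1+t)$, and $\mathbb EH<\infty$. This is the required dominating function.

**Pointwise limit.** Fix $t,u>0$ and use the coupling (F2). The event $\mathcal E$ concerns finitely many clades, each with an edge of positive length in $T^0$. Also $\sum_ce^{-2t_c}<\infty$ almost surely, by (F1). Summing (7) shows that the conditional probability of $\mathcal E$ tends to one. On $\mathcal E$, the events $\mathcal F^-$ and $\mathcal F^+$ are $\{\Delta<0\}$ and $\{\Delta\le0\}$.

Let $U_i$ be the sum of $2^{-j(e)}\zeta$ over the jumps below age $t$ in $A_i$, including its stem. Here $e$ is the edge containing the jump. These weights sum to one across lineages at each age. Given the tree, the $U_i$ are therefore independent, with

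$$\mathbb EU_i=\mu t\langle\zeta\rangle,\qquad \operatorname{Var}U_i=\mu\langle\zeta^2\rangle V_i,$$

where $V_i$ is the quantity in Definition 6 for $A_i$. Averaging (2) gives

$$\Delta=M+U_3-\max(U_1,U_2).$$

The term $M$ sums $2D-\zeta$ over the edge above $v$ and $\zeta$ over the part of the sister edge above age $t$. Its mean is $2\langle D\rangle u\sqrt\mu$ and its variance is $O(\sqrt\mu)$. The central limit theorem for compound Poisson sums now gives

$$\frac{\Delta}{\langle D\rangle\sqrt\mu}\ \Longrightarrow\ 2u+\sigma\big(Z_3-\max(Z_1,Z_2)\big).$$

Given $T^0$, the $Z_i$ are independent centered normal variables with variances $V_i$. The limit has no atom at zero.

**Integration.** The density (1) tends to $2h(t)$. Hence

$$\sqrt\mu\,\mathbb P(\mathcal F^\pm)\to\mathbb E\Big[2h(t)\,\frac\sigma2\big(\max(Z_1,Z_2)-Z_3\big)_+\Big]=\sigma\,\mathbb E\big[h(t)\max(Z_1,Z_2,Z_3)\big].$$

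By symmetry, the conditional mean of the maximum is half that of the range. The range of three numbers is half the sum of their pairwise distances. Thus

$$\mathbb E[\max_iZ_i\mid T^0]=\frac1{\sqrt{8\pi}}\sum_{i<j}\sqrt{V_i+V_j}.$$

The limit is $\kappa_\theta\sigma$, and Proposition 1 completes the proof. ∎

## Supplemental Text S4: Proofs of Theorems 2 and 3

Theorem 3(i) is the last assertion of Proposition 1. For the other statements, we show that every algorithm must essentially guess at a short edge that carries no jump.

Let $\mathcal N$ be the event that the edge above $v$ carries no jump. Let $s_j$ be the age of clade $A_j$, with $s_j=0$ for a leaf. Let $\mathcal G$ be the event that $A^+$ is not the whole tree and

$$\ell\le\mu^{-3/4},\qquad \max_js_j\le t-\mu^{-1/4}.$$

Work in the finite tree. On $\mathcal G$, any of $A_1,A_2,A_3$ can be made the outgroup of the other two while keeping every branch point's age. The three resulting marked trees all belong to $\mathcal G$.

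They also have equal prior density. Each labeled tree has $2^{n-1}$ planar orderings, so its density depends only on its branch point ages. Moreover, $\mathcal N$ has the same probability in all three trees. Conditional on $\mathcal N$ and on the unordered set of three trees, the true tree is therefore uniform among them.

Let $P_1,P_2,P_3$ be the corresponding laws of the data given $\mathcal N$. The sequence at the parent of $v$ and the data outside $A^+$ have the same joint law in all three cases. From that sequence, the top of $A_j$ is reached by running the chain for a duration of either $t-s_j$ or $t+\ell-s_j$.

Let $R_*$ bound the total jump rate. Running all characters for a duration $s$ is equivalent to applying a Poisson number of steps of one fixed Markov kernel, with mean $R_*ks/r$. The total variation distance between Poisson laws with means $z$ and $z+z'$ is at most $z'/\sqrt z$, by the Hellinger bound. Consequently, for large $n$,

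$$\|P_i-P_j\|_{\mathrm{TV}}\le C\ell\sqrt{\frac{\mu}{t-\max_ls_l}}\le C\mu^{-1/8}.$$

The three candidate splits are pairwise incompatible, so an output tree contains at most one. Let $\mathcal R$ be the event that it contains one of them, and $\mathcal S$ the event that it contains the true one. Comparing each $P_j$ with $(P_1+P_2+P_3)/3$ gives, for any algorithm,

$$\Big|\mathbb P(\mathcal S\cap\mathcal N\cap\mathcal G)-\tfrac13\mathbb P(\mathcal R\cap\mathcal N\cap\mathcal G)\Big|\le C\mu^{-1/8}\,\mathbb P(\mathcal N\cap\mathcal G). \tag{8}$$

By (F3), the probabilities of $\mathcal N$ and $\mathcal N\cap\mathcal G$ converge to their values in $T_\infty$. There, $\mathcal N$ has conditional probability $e^{-\mu\ell}$. Substitute $\ell=u/\mu$ in (1), and use (F2) with the dominating function $Ce^{-u}$. This gives

$$\lim_{\mu\to\infty}\mu\,\mathbb P(\mathcal N)=\lim_{\mu\to\infty}\mu\,\mathbb P(\mathcal N\cap\mathcal G)=2\,\mathbb Eh(H)=1+\theta. \tag{9}$$

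The last equality holds because the tail function of $H$, evaluated at $H$, is uniform on $[0,1]$.

By (8), every algorithm misses $A$ with probability at least $(2/3-C\mu^{-1/8})\,\mathbb P(\mathcal N\cap\mathcal G)$. Equation (9) proves Theorem 2.

Now consider NJ with $\sigma=0$. Its output is binary, so $\mathcal R$ holds whenever it recovers $A_1,A_2,A_3$ and $A^+$. By Theorem 3(i), this happens whenever all four of their edges carry jumps, apart from an event whose probability vanishes as $n\to\infty$. Here we use that each edge adjoins at most four others.

The dominated convergence argument for (9) also shows that $\mathcal N$ occurs together with a jump-free adjoining edge with limiting probability $o(1/\mu)$. By (8) and (9), NJ therefore recovers $A$ on $\mathcal N$ with limiting probability $(1+\theta+o(1))/(3\mu)$. By Theorem 3(i), errors outside $\mathcal N$ have limiting probability zero. Subtracting from (9) proves Theorem 3(ii). ∎

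## Supplemental Text S5: CRISPR-Cas9 calculations

For any bounded dissimilarity, put

$$u_s=D(0,s),\qquad v_s=\sum_{s'}q_{s'}D(s,s'),\qquad \bar u=\sum_sq_su_s,\qquad \bar v=\sum_sq_sv_s.$$

Two leaves can differ only if their common ancestor is unedited. In the original time units, this gives

$$f(2t)=p_0\big[2\bar u(1-e^{-\lambda t})+\bar v(e^{\lambda t}+e^{-\lambda t}-2)\big]. \tag{10}$$

The slope condition in Definition 4 holds whenever $\bar u>0$. If also $\bar v>0$, formula (10) extends $f$ to a smooth increasing bijection of $[0,\infty)$. Its inverse is the unclipped correction, for which

$$\frac1\rho=\frac{f'(2)}{f'(0)}=p_0+\frac{\bar v}{2\bar u}(p_0^{-1}-p_0).$$

For any $\phi$, the residual is $\zeta(0,s)=u_s-\rho[p_0u_s+(1-p_0)(v_s-\bar u)]$. These formulas give Table 1.

**Proof of Corollary 1.** Since $q<1$, we have $D^*(0,s)\ge(1-\max_jq_j)^2>0$. Thus $D^*$ with the identity transformation is admissible.

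The mean of $\psi$ under $p$ is $\psi(0)$. Expanding the square therefore gives $g(s)-g(0)=\|\psi(s)-\psi(0)\|_2^2=D^*(0,s)$, so $\sigma=0$.

Given the tree, the state frequencies in the character matrix are an average of $k$ independent probability vectors with mean $p$. They converge in probability in $\ell^2$, and hence in $\ell^1$. The estimated dissimilarity therefore converges uniformly to $D^*$, and Theorem 3 applies. ∎

**Proof of Corollary 2.** Put $p_+=1-p_0-p_\dagger$, so that $p_s=p_+q_s$, and write $L=D(0,\dagger)$.

Suppose that $\sigma=0$. Applying $\zeta=0$ to the jumps $0\to s$, $s\to\dagger$ and $0\to\dagger$ gives $D(s,\dagger)=L-u_s$. With this identity,

$$g(\dagger)-g(0)=(1-2p_\dagger)L-2p_+\bar u. \tag{11}$$

The left side must equal $L/\rho>0$. Hence $p_\dagger<1/2$.

Conversely, suppose that $p_\dagger<1/2$. For a small $z>0$, set

$$\bar u=\frac{2(1-q)}{2-z},\qquad u_s=\frac{2(1-q_s)-\bar u}{1-z},\qquad L=\frac{2\bar u}z,\qquad \frac1\rho=1-2p_\dagger-zp_+ .$$

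These values satisfy $\sum_sq_su_s=\bar u$. Define

$$D(0,s)=u_s,\qquad D(0,\dagger)=L,\qquad D(s,\dagger)=L-u_s,\qquad D(s,s')=2\quad(s\ne s').$$

As $z\to0$, the $u_s$ converge uniformly to $D^*(0,s)$ and $L\to\infty$. Thus all these values are positive for small $z$, and $\rho>1$.

Equation (11) gives $g(\dagger)-g(0)=L/\rho$. Also,

$$g(s)-g(0)=(p_0-p_\dagger)u_s+p_+[2(1-q_s)-\bar u]=u_s/\rho.$$

Subtracting gives $g(\dagger)-g(s)=D(s,\dagger)/\rho$. All residuals therefore vanish for the transformation

$$\phi(t)=t+\frac{\rho-1}{2f(2)}\,t^2 .$$

It remains to check the slope condition. Let $F_0(t)$ be the expression (10) for these edit weights in the model without silencing. Put $\bar L=L-(1-e^{-\lambda})\bar u$. Silencing can be generated independently of editing, so

$$f(2t)=e^{-\nu(1+t)}F_0(t)+2e^{-\nu}(1-e^{-\nu t})\bar L .$$

Its derivative in $t$ is $e^{-\nu(1+t)}\big[F_0'(t)+\nu(2\bar L-F_0(t))\big]$. For small $z$, this is bounded below by a positive constant on $[0,1]$. The pair is therefore admissible. ∎

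## References

An K, Prillo S, Wu W, Kristanto I, Jones MG, Song YS, Yosef N. 2026. Tree reconstruction guarantees from CRISPR-Cas9 lineage tracing data using Neighbor-Joining. *Genome Res* **36**: 1199–1208.

Atteson K. 1999. The performance of neighbor-joining methods of phylogenetic reconstruction. *Algorithmica* **25**: 251–278.

Gong W, Kim HJ, Garry DJ, Kwak IY. 2022. Single cell lineage reconstruction using distance-based algorithms and the R package, DCLEAR. *BMC Bioinformatics* **23**: 103.

Gronau I, Moran S. 2007. Neighbor joining algorithms for inferring phylogenies via LCA distances. *J Comput Biol* **14**: 1–15.

Gronau I, Moran S, Yavneh I. 2009. Towards optimal distance functions for stochastic substitution models. *J Theor Biol* **260**: 294–307.

Jones MG, Khodaverdian A, Quinn JJ, Chan MM, Hussmann JA, Wang R, Xu C, Weissman JS, Yosef N. 2020. Inference of single-cell phylogenies from lineage tracing data using Cassiopeia. *Genome Biol* **21**: 92.

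Lambert A, Stadler T. 2013. Birth–death models and coalescent point processes: the shape and probability of reconstructed phylogenies. *Theor Popul Biol* **90**: 113–128.

Mihaescu R, Levy D, Pachter L. 2009. Why neighbor-joining works. *Algorithmica* **54**: 1–24.

Mossel E, Steel M. 2004. A phase transition for a random cluster model on phylogenetic trees. *Math Biosci* **187**: 189–203.

Roch S. 2010. Toward extracting all phylogenetic information from matrices of evolutionary distances. *Science* **327**: 1376–1379.

Saitou N, Nei M. 1987. The neighbor-joining method: a new method for reconstructing phylogenetic trees. *Mol Biol Evol* **4**: 406–425.

Steel MA, Székely LA. 2002. Inverting random functions II: explicit bounds for discrete maximum likelihood estimation, with applications. *SIAM J Discrete Math* **15**: 562–575.

Wang R, Zhang R, Khodaverdian A, Yosef N. 2023. Theoretical guarantees for phylogeny inference from single-cell lineage tracing. *Proc Natl Acad Sci* **120**: e2203352120.
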